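\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{\kappa_l}
\newcommand{\ku}{\kappa_u}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\it #1.}}

\title{On the Number of Forward-Backward Rounds\\ Needed for Greedy Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy methods for model selection add variables in forward steps and delete them in backward steps. In this paper, we ask how often such a method has to change direction. Call a forward phase followed by a backward phase a round. Our first result, for general losses, is that $R$ rounds recover $s$ nonzero parameters once each exceeds the noise level by a factor of order $s^{1/(2R)}$. Our main result is a matching lower bound, which holds for i.i.d.\ samples from an Ising model even if an oracle decides where every phase stops. For a node with $d$ weak edges of weight at least $\beta$ among $p$ spins, and any fixed $R$, the sample size needed by $R$ rounds is of order $d^{1/R}\log(p)/\beta^2$. Pruning once at the end therefore costs a full factor of $d$. With a fixed threshold, $\Theta(\log d)$ rounds are necessary and sufficient to remove this factor.
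\end{abstract}

\section{Introduction}

A standard way to learn the graph of a Markov random field on $p$ variables is to regress each variable on the others and select its neighbors greedily. Forward selection alone admits false variables, so it is combined with backward steps that delete them. This paper is concerned with when those deletions must take place. Throughout, $n$ is the number of samples, $d$ the number of neighbors, and $\beta$ the smallest edge weight.

\myparagraph{Existing approaches: Grow-then-Prune, Interleaved Search}
Many procedures finish all their forward steps and then prune once. This design is used for Markov blankets \cite{MT99,TAS03}, Bayesian networks \cite{Chi02}, linear regression \cite{IL11}, and Ising and Gaussian graphical models \cite{Bre15,KKMM20}. Nguyen \cite{Ngu19} reports that backward steps are rare in simulations, and suggests postponing them. Under restricted eigenvalue conditions, the guarantees for a single forward phase require the weakest of $s$ nonzero parameters to be about $\sqrt s$ times the noise level \cite{Zha11b,SGJN18}; see the comparison in \cite{AS20}.

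Zhang \cite{Zha11a} instead attempts a deletion after every addition. Jalali, Johnson and Ravikumar \cite{JJR11} extended his algorithm to general losses and to discrete graphical models. Their sparsistency theorem again contains the factor $\sqrt s$, which for neighborhood selection means $n\gtrsim d\log(p)/\beta^2$. The factor is absent from Zhang's analysis of least squares, and Liu, Fujimaki and Ye \cite{LFY14} removed it for general losses. The resulting order $\log(p)/\beta^2$ cannot be improved by any method \cite{SW12}. These are all sufficient conditions, so they do not tell us whether the two designs really differ.
\emph{Question:} Can backward steps be postponed at no statistical cost, and if not, how many changes of direction are needed?

\myparagraph{Multi-stage Methods; Lower Bounds}
Repeated growing and pruning is familiar from compressed sensing \cite{NT09}. For convex relaxations, Zhang \cite{Zha13} showed that $O(\log s)$ reweighted Lasso problems remove the factor $\sqrt s$, and our upper bound uses a contraction argument of the same kind. The lower bounds in \cite{SGJN18,AS20} concern the number of variables a greedy method must select. Ke and Wang \cite{KW22} compare the Hamming errors of forward selection with and without a final pruning step. We know of no earlier lower bound on the number of changes of direction.

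\myparagraph{Our Contributions}
We determine the trade-off between rounds and samples. In the first part, we show for general losses that $R$ rounds suffice at a signal-to-noise ratio of order $s^{1/(2R)}$. In particular, one round already attains the scaling of \cite{JJR11}, and $\log s$ rounds attain that of \cite{LFY14}. For a class of Ising neighborhoods, this gives recovery from $O(d^{1/R}\log(p)/\beta^2)$ samples when $\beta$ is small. In the second part, we show that the exponent $1/R$ is optimal on that class for every $R$. The lower bound holds for all stopping rules at once, subject to a cap on the size of the active set. It uses a correctly specified model and ordinary sampling noise.

\section{Review, Setup and Notation}

\subsection{Ising Neighborhoods}
A zero-field Ising model on $\{-1,+1\}^p$ has the form $\mathbb P(x)\propto\exp\{\sum_{j<j'}\theta_{jj'}x_jx_{j'}\}$. Fix a node $r$. From now on $x$ denotes the vector of the other spins, $\theta^*$ the vector of their couplings to $x_r$, and $S^*$ its support. We write $d=|S^*|$ and $\beta=\min_{j\in S^*}|\theta^*_j|$. Given $n$ i.i.d.\ samples, the negative conditional log-likelihood is
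\begin{equation}\label{eq:loss}
\Loss(\theta)=\frac1n\sum_{i=1}^n\Big\{\log\big(2\cosh\ip{\theta}{x^{(i)}}\big)-x_r^{(i)}\ip{\theta}{x^{(i)}}\Big\}.
\end{equation}
The task is to recover $S^*$. We use the shorthand $\Lambda=\sqrt{\log(p)/n}$.

\subsection{Greedy Steps and Rounds}
For a convex loss $\Loss$ and an \emph{active set} $S$, let $\theta^S$ minimize $\Loss$ among vectors supported on $S$. As in \cite{JJR11}, variables are compared through
\begin{align*}
\mathrm{gain}_j(S)&=\Loss(\theta^S)-\min_\alpha\Loss(\theta^S+\alpha e_j), && j\notin S,\\
\mathrm{cost}_j(S)&=\Loss(\theta^S-\theta^S_je_j)-\Loss(\theta^S), && j\in S.
\end{align*}
The \emph{score} of $j$ is $\sqrt{2\,\mathrm{gain}_j}$ if $j$ is inactive and $\sqrt{2\,\mathrm{cost}_j}$ if it is active.

A \emph{forward step} adds an inactive variable of largest score. A \emph{backward step} deletes the $i$ active variables of smallest score, for any chosen $i\ge1$. The parameters are refitted after each step. A \emph{phase} is any number of steps of one kind, possibly none, and a \emph{round} is a forward phase followed by a backward phase. An \emph{$R$-round run} is a sequence of $R$ rounds that starts from $S=\emptyset$. The algorithm of \cite{JJR11} produces such a run, with $i=1$ and a data-dependent $R$.

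\section{Greedy Rounds for General Losses}

Let $\Loss$ be convex and differentiable, and let $S^*$ be a target support of size $s\ge1$. Following \cite{Zha11a,LFY14}, we measure signal and noise at the oracle estimate $\bar\theta=\theta^{S^*}$, and let $\lambda_n\ge\|\nabla\Loss(\bar\theta)\|_\infty$. We analyze Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Greedy selection in $R$ rounds}\label{alg}
\begin{algorithmic}
\STATE {\bf Input}: Loss $\Loss$, rounds $R$, threshold $\epsilon>0$, backward factor $\nu\in(0,1]$
\STATE $S\leftarrow\emptyset$
\FOR{$R$ rounds}
\WHILE[\textit{Forward Phase}]{some $j\notin S$ has $\mathrm{gain}_j(S)>\epsilon$}
\STATE add a variable of largest gain to $S$
\ENDWHILE
\STATE $S\leftarrow\{j\in S:\mathrm{cost}_j(S)>\nu\epsilon\}$ \COMMENT{\textit{Backward Phase}}
\ENDFOR
\STATE {\bf Output}: $\widehat S=S$
\end{algorithmic}
\end{algorithm}

We make two assumptions. The loss satisfies \emph{restricted strong convexity} $RSC(k)$ with parameter $\kl$ if some $\ell_1$-ball about the origin, possibly the whole space, contains $\theta^S$ for all $|S|\le k$, and
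\[
\Loss(\theta')-\Loss(\theta)-\ip{\nabla\Loss(\theta)}{\theta'-\theta}\ge\frac{\kl}{2}\|\theta'-\theta\|_2^2
\]
for all $\theta,\theta'$ in that ball whose supports together have at most $k$ elements. Smoothness is needed only along single coordinates: the loss satisfies $RSS(1)$ with parameter $\ku\ge\kl$ if $\Loss(\theta+\alpha e_j)\le\Loss(\theta)+\alpha\nabla_j\Loss(\theta)+\ku\alpha^2/2$ for all $\theta,j,\alpha$. Put $\rho=\ku/\kl$.

\begin{theorem}[Sparsistency in $R$ Rounds]\label{thm:general}
Suppose that $\Loss$ satisfies $RSC(68\rho s)$ and $RSS(1)$, and that
\[
\epsilon>\frac{132\rho^2}{\nu\kl}\,s^{1/R}\lambda_n^2,
\qquad
\min_{j\in S^*}|\bar\theta_j|\ge\sqrt{8\rho\epsilon/\kl}.
\]
Then Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] {\bf Contraction:} After round $i\ge1$, $|S\triangle S^*|<s^{1-i/R}$.
\item[(b)] {\bf Exact Recovery:} $\widehat S=S^*$.
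\end{itemize}
\end{theorem}

\begin{proof}
We use the three lemmas listed below. Suppose that a round starts with $e=|S\triangle S^*|\le s$ errors. By Lemmas~\ref{lem:size} and~\ref{lem:error}, its forward phase ends with $\|\theta^S-\bar\theta\|_2^2\le264\rho\lambda_n^2e/\kl^2$. By Lemma~\ref{lem:prune}, the round ends with at most $\gamma e$ errors, where
\[
\gamma=\frac{132\rho^2\lambda_n^2}{\nu\kl\epsilon}<s^{-1/R}\le1.
\]
The first round starts with $e=s$, so (a) follows by induction. Part (b) is the case $i=R$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:general}}
These lemmas concern one round that starts with $e\le s$ errors, under the hypotheses of the theorem. Variables outside $S^*$ are called false. The proofs are in Appendix~\ref{app:upper}.

\begin{lemma}[Forward Size]\label{lem:size}
At most $66\rho e$ false variables are active at any time in the forward phase.
\end{lemma}

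\begin{lemma}[Forward Error Bound]\label{lem:error}
If the forward phase ends at $S$, then $\|\theta^S-\bar\theta\|_2^2\le4\lambda_n^2|S\setminus S^*|/\kl^2$.
\end{lemma}

\begin{lemma}[Backward Phase]\label{lem:prune}
If the forward phase ends at $S$, then the round ends with at most $\ku\|\theta^S-\bar\theta\|_2^2/(2\nu\epsilon)$ errors.
\end{lemma}

\section{Greedy Rounds for Pairwise Graphical Models}

We now specialize to the loss \eqref{eq:loss}. Let $\mathcal M(d)$ be the class of zero-field Ising models in which node $r$ has $d$ neighbors and
\[
\mathbb E[xx^\top]\succeq I/4,\qquad\|\theta^*\|_1\le\frac{1}{2000\sqrt d}.
\]
The couplings among the other spins are not otherwise restricted. This class is simple to analyze and contains the hard instances of the next section.

\begin{theorem}[Pairwise Sparsistency]\label{thm:ising}
There is an absolute constant $C$ with the following property. For a model in $\mathcal M(d)$, suppose that $n\ge Cd^5\log p$ and
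\[
C\,\frac{d^{1/R}\log p}{\nu n}\le\epsilon\le\frac{\beta^2}{C}.
\]
Then with probability at least $1-1/p$, Algorithm~\ref{alg} outputs $S^*$ and never has more than $1360d$ active variables.
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:general}. Let $G=-\nabla\Loss(\theta^*)$, let $H=\mathbb E\nabla^2\Loss(\theta^*)$, and let $\widehat\Sigma$ be the empirical second-moment matrix of $x$. By Hoeffding's inequality, with probability $1-1/(2p)$ all entries of $G$, of $\widehat\Sigma-\mathbb E\widehat\Sigma$ and of $\nabla^2\Loss(\theta^*)-H$ are $O(\Lambda)$.

\myparagraph{RSC, RSS}
We may take $\ku=1$. Put $k=1360d$. For $k$-sparse $\theta$ we have $\theta^\top\widehat\Sigma\theta\ge\|\theta\|_2^2/8$. On the unit $\ell_1$-ball, $\nabla^2\Loss\succeq\cosh^{-2}(1)\widehat\Sigma\succeq0.4\,\widehat\Sigma$. This gives $\kl=1/20$ and $68\rho d=k$.

It remains to see that the ball contains $\theta^S$ for $|S|\le k$. If $\theta$ is $k$-sparse and $\|\theta\|_1=1$, then $u=(\theta^\top\widehat\Sigma\theta)^{1/2}\ge(8k)^{-1/2}$. Since $\nabla\Loss(0)=-G-\frac1n\sum_i\tanh(\ip{\theta^*}{x^{(i)}})x^{(i)}$,
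\[
\Loss(\theta)-\Loss(0)\ge0.2u^2-u\|\theta^*\|_1-\|G\|_\infty\ge0.1u^2-O(\Lambda)>0.
\]
By convexity, the minimizers lie inside the ball.

\myparagraph{Noise Level}
Write $S=S^*$ and $\Delta=\bar\theta-\theta^*$. Strong convexity gives $\|\Delta\|_1=O(d\Lambda)$. Hence
\[
\nabla\Loss(\bar\theta)=-G+H\Delta+\zeta,\qquad
\|\zeta\|_\infty=O\big((\Lambda+\|\Delta\|_1)\|\Delta\|_1\big)=O(d^2\Lambda^2).
\]
This gradient vanishes on $S$. With $c_j=H_{SS}^{-1}H_{Sj}$, we get
\[
\Delta_S=H_{SS}^{-1}(G_S-\zeta_S),\qquad
\nabla_j\Loss(\bar\theta)=-(G_j-c_j^\top G_S)+(\zeta_j-c_j^\top\zeta_S).
\]
Here $H\succeq I/10$ and $c_j^\top H_{SS}c_j\le1$, so $c_j$ and the rows of $H_{SS}^{-1}$ have $\ell_1$-norm $O(\sqrt d)$. The summands of $G$ are centered with covariance $H$. Thus $G_j-c_j^\top G_S$ and the entries of $H_{SS}^{-1}G_S$ are averages of centered variables of variance $O(1)$ and size $O(\sqrt d)$. By Bernstein's inequality they are all $O(\Lambda)$ with probability $1-1/(2p)$. The terms in $\zeta$ are $O(d^{5/2}\Lambda^2)=O(\Lambda)$. So we may take $\lambda_n=O(\Lambda)$, and $\min_{j\in S^*}|\bar\theta_j|\ge\beta-O(\Lambda)\ge\beta/2$. Theorem~\ref{thm:general} and Lemma~\ref{lem:size} now apply.
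\end{proof}

\section{Lower Bounds for Pairwise Graphical Models}

Call a run \emph{$k$-bounded} if it never has more than $k$ active variables. Some cap is needed in a lower bound, since for $n\gg p$ one could add every variable and then prune.

\begin{theorem}[Necessity of Rounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $R\ge1$, $\nu\in(0,1]$ and $2\le d\le k$. Suppose that $p\ge k^C$ and $n\ge(k\log p)^C$, where $C$ is a large enough constant that depends only on $R$ in (a) and only on $\nu$ in (b).
\begin{itemize}
\item[(a)] {\bf Arbitrary Stopping Rules:} There is a model in $\mathcal M(d)$ with
\[
\beta^2\ge c^R\,d^{1/R}\log(p)/n
\]
for which, with probability at least $0.99$, no $k$-bounded $R$-round run ends at $S^*$.
\item[(b)] {\bf Fixed Threshold:} There is a model in $\mathcal M(d)$ with
\[
\beta^2\ge c\,\nu\,d^{1/R}\log(p)/n
\]
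for which, with probability at least $0.99$, there is no $\epsilon>0$ such that Algorithm~\ref{alg} is $k$-bounded and outputs $S^*$. The same holds if its backward phase deletes one cheapest variable at a time, refitting each time, until all costs exceed $\nu\epsilon$.
\end{itemize}
\end{theorem}

The obstruction is selection bias. When many false variables are equally attractive, a forward step picks the one with the largest noise, which is of order $\Lambda$. Together, $t$ such variables can move the fitted true coefficients by a vector of length $\sqrt t\,\Lambda$. This is enough to cancel about $t\Lambda^2/\beta^2$ of them. A backward phase must then delete these true variables before it can delete the false ones. In the next round their absence attracts new false variables, and the process repeats on a smaller scale.

\subsection{The Hard Instance}
Let $\eta>0$ be a small enough absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $\eta$. For (a) take $K=3R+1$ and $\nu=1$, and for (b) take $K=1$. Put
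\[
q=\Big\lfloor\big(d/(3K)\big)^{1/R}\Big\rfloor,\qquad b=\sqrt{\eta q},\qquad t_\ell=q^{R+1-\ell},\qquad\lambda_i=\sqrt\nu\,20^{-i}\Lambda\quad(1\le i\le K).
\]
Assume for now that $q\ge\eta^{-3}$, so that $b\ge1/\eta$.

\myparagraph{Variables}
There are $K$ gadgets. The $i$th has noise unit $\lambda=\lambda_i$ and signal unit $a=b\lambda$, and consists of:
\begin{itemize}
\item groups $T_1,\dots,T_{R+1}$ of true variables, with $|T_\ell|=t_\ell$ and coefficients $\theta_j^*=a_\ell$, where $a_1=4a$ and $a_\ell=8a$ for $\ell\ge2$;
\item groups $B_2,\dots,B_R$ of true variables, with $|B_\ell|=t_\ell$ and coefficients $7a$ (we set $B_1=\emptyset$);
\item groups $D_1,\dots,D_R$ of false variables, called \emph{decoys}, each of size $N=\lceil\exp(n\lambda^2/2)\rceil$.
\end{itemize}
The gadgets contain at most $2Kq^R\le2d/3$ true variables. We bring the total to $d$ with \emph{spare} true variables of coefficient $b\lambda_K/2$. All remaining variables are false and are called \emph{idle}. Since $N\le2p^{1/800}$, at least $p/2$ variables are idle.

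\myparagraph{Correlations}
Take an orthonormal system with a vector $e_j$ for each variable and a vector $z_\ell$ for each decoy group. Set $u_j=e_j$ if $j$ is not a decoy. For $j\in D_\ell$ set $u_j=e_j+v_\ell$, where
\[
v_\ell=\frac1{t_\ell}\Big(\frac32\sum_{j\in T_\ell}e_j-\frac67\sum_{j\in B_\ell}e_j+A_\ell\sum_{j\in T_{\ell+1}}e_j\Big)+\sqrt{\frac{50}{t_\ell}}\,z_\ell .
\]
The first term attracts decoys while $T_\ell$ is missing, and the second suspends this attraction at the start of a run. The third passes the noise of the decoys on to $T_{\ell+1}$. The last limits the number of decoys that enter. To define $A_\ell$, put
\[
\varphi_\ell=\frac{\lambda+a_\ell/2}{50a_\ell-3\lambda/2},\qquad k_\ell=\lfloor\varphi_\ell t_\ell\rfloor,\qquad
g_\ell=\frac{\varphi_\ell\bar\lambda_\ell}{1+50\varphi_\ell},\qquad A_\ell=\frac{8a}{g_\ell}.
\]
Here $\bar\lambda_\ell$ is the median of the average of the $k_\ell$ largest among $N$ independent $\mathcal N(0,1/n)$ variables. Appendix~\ref{app:ising} shows that $|\bar\lambda_\ell-\lambda|\le\eta\lambda$. Consequently
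\begin{equation}\label{eq:sizes}
\varphi_\ell=\tfrac1{100}+O(\eta),\quad 50g_\ell=\tfrac\lambda3+O(\eta\lambda),\quad A_\ell=O(b),\quad\frac{A_\ell^2}{q}=O(\eta),\quad\frac{A_\ell a}{q}=O(\eta\lambda).
\end{equation}
Let $\Sigma$ be the Gram matrix of the unit vectors $u_j/\|u_j\|_2$. By Lemma~\ref{lem:exists} below, some zero-field Ising model $\mu$ has $\mathbb E_\mu[xx^\top]=\Sigma$. The hard instance is
\[
\mathbb P(x_r,x)\propto\mu(x)\exp\{x_r\ip{\theta^*}{x}\}.
\]
If $q<\eta^{-3}$, we use no gadgets and take $d$ spare variables of coefficient $\Lambda/2$. In both cases $\|\theta^*\|_1\le k^2\Lambda$.

\myparagraph{A Quadratic Proxy}
We compare $\Loss$ with the least-squares loss
\[
Q(\theta)=\frac12\Big\|\xi+\sum_j(\theta_j^*-\theta_j)\frac{u_j}{\|u_j\|_2}\Big\|_2^2 .
\]
Call the noise vector $\xi=\sum_j\xi_je_j$ \emph{regular} if:
\begin{itemize}
\item[(N1)] $|\xi_j|\le\eta\lambda_K$ for every true variable;
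\item[(N2)] in each $D_\ell$, all $|\xi_j|\le(1+\eta)\lambda$, and at least $t_\ell$ entries exceed $(1-\eta)\lambda$;
\item[(N3)] in each $D_\ell$, the average of the $k_\ell$ largest entries is within $\eta\lambda/b$ of $\bar\lambda_\ell$;
\item[(N4)] at least $k+1$ idle variables have $\xi_j\ge1.1\Lambda$.
\end{itemize}

\myparagraph{States}
The \emph{state} of a gadget is the set of its active variables. The \emph{clean state} $C_\ell$ consists of all its true variables except $T_\ell$. A set $J\subseteq D_\ell$ is \emph{calibrated} if $|\xi_j-\lambda|\le2\eta\lambda$ on $J$ and
\begin{equation}\label{eq:calib}
\frac{|J|}{t_\ell}=\varphi_\ell+O(\eta/b),\qquad\frac1{t_\ell}\sum_{j\in J}\xi_j=\varphi_\ell\bar\lambda_\ell+O(\eta\lambda/b),
\end{equation}
with the constants supplied by the proof of Lemma~\ref{lem:forward}. A \emph{masked state} of level $\ell\le R$ consists of a calibrated $J\subseteq D_\ell$ and all true variables of the gadget, except possibly some members of $T_{\ell+1}$. We give $C_\ell$ level $\ell$ and the empty state level $1$. Finally, put $I_a=[a,13a]$ and $I_\lambda=[\lambda/2,2\lambda]$.

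\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Lemmas~\ref{lem:exists}--\ref{lem:backward}, listed below. The marginal law of $x$ is proportional to $\mu(x)\cosh\ip{\theta^*}{x}$, so $\mathbb E[xx^\top]\succeq\Sigma/\cosh\|\theta^*\|_1\succeq I/4$. Thus the model is in $\mathcal M(d)$.

Work on the event of Lemma~\ref{lem:proxy}. By (N4), at every point of a $k$-bounded run,
\begin{equation}\label{eq:idle}
\text{some inactive idle variable has score greater than }\Lambda.
\end{equation}
Note that $(3K)^{1/R}\le12$. If $q<\eta^{-3}$, then $d^{1/R}$ is bounded by an absolute constant, so $\beta=\Lambda/2$ is as large as claimed. The true variables then have scores below $\Lambda$, and by \eqref{eq:idle} none of them ever enters.

So assume $q\ge\eta^{-3}$. Then $q\ge d^{1/R}/24$, and $\beta^2=\eta q\nu\Lambda^2400^{-K}/4$ is again as large as claimed. By \eqref{eq:idle} and Lemma~\ref{lem:backward}(i), forward steps never change a masked state. No empty, clean or masked state equals the set of true variables of its gadget. It therefore suffices to find one gadget that ends in such a state.

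(a) Fix a run. To each forward phase attach the smallest score $\tau$ of a variable it adds, with $\tau=\infty$ if it adds none. To each backward phase attach the largest score $\tau$ of a variable it deletes, with $\tau=0$ if it deletes none. The intervals $I_a$ of different gadgets are disjoint, and so are the intervals $I_\lambda$. Since $K=3R+1$, some gadget has no forward value in $I_a$ and no backward value in $I_a\cup I_\lambda$.

We show by induction that this gadget is empty, clean or masked after every phase, and that its level rises only in backward phases, by at most one each time. In particular, its level is at most $R$ at the start of every phase.

Consider a forward phase that finds the gadget empty or clean. If $\tau>13a$, then by Lemma~\ref{lem:forward} nothing is added to it. If $\tau<a$, then at some moment all inactive scores are below $a$. By the same lemma the gadget is masked by then, at the same level.

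Now consider a backward phase, and apply Lemma~\ref{lem:backward}. Starting from a masked state of level $\ell$, a step that deletes a decoy also deletes what remains of $T_{\ell+1}$. A step that deletes any other true variable of the gadget also deletes all its decoys. So the lemma covers every state that is visited, and there are three cases.
\begin{itemize}
\item If $\tau<\lambda/2$, a masked state stays masked, and a clean or empty state is unchanged.
\item If $2\lambda<\tau<a$, a clean or empty state is unchanged. A masked state becomes $C_{\ell+1}$, because the step that attains $\tau$ deletes every remaining decoy.
\item If $\tau>13a$, the gadget is empty after the step that attains $\tau$.
\end{itemize}
This completes the induction.

(b) Put $\tau=\sqrt{2\epsilon}$. If $\tau\le\Lambda$, then by \eqref{eq:idle} the first forward phase is not $k$-bounded. If $\tau\ge a$, the spare variables never enter, since their scores are $a/2+O(\eta\lambda)$. Otherwise $2\lambda<\sqrt\nu\,\tau\le\tau<a$. Then Lemma~\ref{lem:forward} shows that the $\ell$th forward phase ends in a masked state of level $\ell$, and Lemma~\ref{lem:backward} shows that either version of the $\ell$th backward phase ends in $C_{\ell+1}$. The output misses $T_{R+1}$.
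\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:lower}}
The first two lemmas connect the Ising model to the proxy, and are proved in Appendix~\ref{app:ising}.

\begin{lemma}[Existence]\label{lem:exists}
We have $\Sigma\succeq I/2$, and $\Sigma=\mathbb E_\mu[xx^\top]$ for some zero-field Ising model $\mu$.
\end{lemma}

\begin{lemma}[Proxy Scores]\label{lem:proxy}
With probability at least $0.99$ there is a regular $\xi$ such that, for all $|S|\le k$, the scores for $\Loss$ and for $Q$ differ by at most $\eta\lambda_K/\sqrt k$.
\end{lemma}

The other two describe one gadget on this event, whatever the states of the others, as long as $|S|\le k$. They are proved in Appendix~\ref{app:path}.

\begin{lemma}[Forward Path]\label{lem:forward}
From an empty or clean state of level $\ell\le R$, the forward steps that fall in the gadget lead it to a masked state of level $\ell$. Until it gets there, its largest inactive score lies in $I_a$.
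\end{lemma}

\begin{lemma}[Backward Path]\label{lem:backward}
\leavevmode
\begin{itemize}
\item[(i)] In a masked state of level $\ell$, all inactive scores are below $2\lambda$. Active members of $T_{\ell+1}$ have scores below $\lambda/2$, active decoys have scores in $I_\lambda$, and the other active scores lie in $I_a$.
\item[(ii)] In a state $C_{\ell+1}\cup J$, where $J$ is contained in a calibrated subset of $D_\ell$, active decoys have scores in $I_\lambda$ and the other active scores lie in $I_a$.
\item[(iii)] In a state with no decoys, all active scores lie in $I_a$.
\end{itemize}
\end{lemma}

\myparagraph{Remarks}
Theorems~\ref{thm:ising} and~\ref{thm:lower}(a) match up to a constant for each fixed $R$. For Algorithm~\ref{alg} with fixed $\nu$, part (b) makes the match uniform in $R$. That algorithm therefore reaches the order $\log(p)/\beta^2$ with $\lceil\log d\rceil$ rounds, and cannot reach it with $o(\log d)$. For arbitrary stopping rules, the factor $c^R$ leaves a gap: part (a) shows only that $\Omega(\sqrt{\log d})$ rounds are needed for that order.

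The exponent in Theorem~\ref{thm:general} is also optimal under the two-sided curvature assumption of \cite{JJR11}. Use $Q$ itself as the loss, with $|D_\ell|=t_\ell$ and $\bar\lambda_\ell=\lambda$. Let $\xi_j$ equal $0$, $\lambda$ and $1.1\Lambda$ on true, decoy and idle variables respectively. This $\xi$ is regular, so the proof above applies, and $\|\nabla Q(\bar\theta)\|_\infty=1.1\Lambda$. By \eqref{eq:gram} below and the Cauchy--Schwarz inequality, all eigenvalues of $\Sigma$ now lie between two absolute constants.

We note three limits of these results. In the hard Ising models only node $r$ is required to have small degree, so Theorem~\ref{thm:lower} concerns one neighborhood. It is proved for the scores of \cite{JJR11}, and not for the other scores used in \cite{MT99,TAS03,Chi02,Bre15}. Finally, the upper bounds are proved for deletion in one batch per round, whereas the lower bounds also cover deletion one variable at a time.

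\appendix

\section{Auxiliary Lemmas for Theorem~\ref{thm:general}}\label{app:upper}

Suppose that the round starts with a set $M$ of missing true variables and with $f_0$ false variables, so that $e=|M|+f_0$. Define the nondecreasing function
\[
\psi(g)=\sum_{j\in M}\Big(g|\bar\theta_j|-\frac{\kl}{2}\bar\theta_j^2\Big)_+ .
\]
For a set $S$ met in the forward phase, write $\Delta=\theta^S-\bar\theta$, $E=\Loss(\theta^S)-\Loss(\bar\theta)$, $G=\|\nabla\Loss(\theta^S)\|_\infty$ and $f=|S\setminus S^*|$. By $RSS(1)$, the largest gain is at least $G^2/(2\ku)$. The gradient at $\theta^S$ vanishes on $S$, and the gradient at $\bar\theta$ vanishes on $S^*$. If $|S\cup S^*|\le68\rho s$, strong convexity at these two points gives
\begin{equation}\label{eq:sandwich}
\psi(G)\ \ge\ E\ \ge\ \frac{\kl}{2}\|\Delta\|_2^2-\lambda_n\sqrt f\,\|\Delta\|_2\ \ge\ -\frac{\lambda_n^2f}{2\kl}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
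We show by induction that $f_0+L\le66\rho e$ if the phase takes at least $L$ steps. The case $L=0$ is clear. By the induction hypothesis, all sets up to step $L$ satisfy $|S\cup S^*|\le s+66\rho s+1\le68\rho s$, so \eqref{eq:sandwich} holds for them.

First count the steps that end with $E>0$. We do so scale by scale, in the spirit of \cite{Zha11b}. Let $g$ be an integer power of $2$. Each such step that starts with $G\in(g/2,g]$ lowers $E$ by at least $g^2/(8\ku)$, within the interval $(0,\psi(g)]$. Since $E$ decreases throughout the phase, there are at most $8\ku\psi(g)/g^2$ of them. Summing over $g$ gives at most
\[
8\ku\sum_{j\in M}|\bar\theta_j|\sum_{g>\kl|\bar\theta_j|/2}\frac1g\le32\rho|M|.
\]
At most one step passes from $E>0$ to $E\le0$, and only if $M\neq\emptyset$. Every other step starts with $E\le0$ and lowers $E$ by more than $\epsilon$. By \eqref{eq:sandwich}, there are at most $\lambda_n^2(f_0+L)/(2\kl\epsilon)\le(f_0+L)/2$ such steps. Thus $L\le33\rho|M|+(f_0+L)/2$, which gives $f_0+L\le66\rho|M|+2f_0\le66\rho e$.
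\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
When the phase ends, $G\le\sqrt{2\ku\epsilon}\le\kl\min_{j\in S^*}|\bar\theta_j|/2$. Hence $\psi(G)=0$, and \eqref{eq:sandwich} gives $\|\Delta\|_2\le2\lambda_n\sqrt f/\kl$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
For $j\in S$ we have $\kl(\theta_j^S)^2/2\le\mathrm{cost}_j(S)\le\ku(\theta^S_j)^2/2$. A false variable that survives therefore has $\Delta_j^2>2\nu\epsilon/\ku$. A true variable that is absent or deleted has $|\theta^S_j|\le\sqrt{2\epsilon/\kl}\le|\bar\theta_j|/2$, so $\Delta_j^2\ge\bar\theta_j^2/4\ge2\nu\epsilon/\ku$. Summing over the errors proves the lemma.
\end{proof}

\section{Lemmas on the Greedy Path}\label{app:path}

A gadget is orthogonal to all other variables, so its scores for $Q$ depend only on its own state. Suppose that its active decoys form a set $J\subseteq D_\ell$, and write $t=t_\ell$ and $A=A_\ell$. Let $h$ be the residual of the least-squares fit of $\theta^*+\xi$ on the active vectors $u_j$. Let $tg$ be the sum of the fitted coefficients over $J$, and put
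\[
\varphi=|J|/t,\qquad\Xi=\frac1t\sum_{j\in J}\xi_j,\qquad w=\ip{v_\ell}{h}.
\]
Define the \emph{signed score} of $j$ as its coefficient if it is active, and as $\ip{u_j}{h}$ otherwise. By the normal equations, in both cases it equals
\[
\xi_j+\ip{v_{\ell'}}{h}\quad\text{for }j\in D_{\ell'},\qquad\quad\theta_j^*+\xi_j-tg\ip{v_\ell}{e_j}\quad\text{for true }j.
\]
For true $j$, the entry $h_j$ is zero if $j$ is active and is the signed score otherwise. Also $\ip{h}{z_\ell}=-\sqrt{50t}\,g$, and $\ip{h}{z_{\ell'}}=0$ for $\ell'\ne\ell$. Therefore
\begin{equation}\label{eq:normal}
g=\Xi+\varphi w,\qquad w=-50g+\sum_{j\text{ true, inactive}}\ip{v_\ell}{e_j}\,h_j .
\end{equation}
The score for $Q$ is the absolute signed score times $\|u_j\|_2^{\pm1}=1+O(1/q)$. All signed scores used below are $O(a)$, and $a/q=\eta\lambda/b$. Since $b\le\sqrt k$, Lemma~\ref{lem:proxy} shows that \emph{the scores for $\Loss$ equal the absolute signed scores up to $O(\eta\lambda/b)$}. Recall also that $\lambda\le\eta a$.

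\begin{proof}[Proof of Lemma~\ref{lem:forward}]
\emph{From the empty state to $C_1$.} Suppose that no decoy is active. True variables have scores $8a$, $7a$ or $4a$, up to $O(\lambda)$. Decoys in $D_1$ have scores at most $6a+O(\lambda)$. For $\ell\ge2$, decoys in $D_\ell$ have scores $|12f-6f'|a+O(\lambda)$, where $f$ and $f'$ are the inactive fractions of $T_\ell$ and $B_\ell$. This is at most $6a+O(\lambda)$ whenever $f'=1$ or $f=0$. Hence $T_2,\dots,T_{R+1}$ enter first and the groups $B_\ell$ enter next. This leads to $C_1$, through scores in $I_a$.

\emph{From $C_\ell$ to a masked state.} Let $f>0$ be the inactive fraction of $T_\ell$. We maintain by induction that the active decoys lie in $D_\ell$, that they satisfy $|\xi_j-\lambda|\le2\eta\lambda$, and that $\varphi\le1/50$. Put $m=a_\ell-\frac32g$ and $\gamma=\lambda+w$. Inactive members of $T_\ell$ have signed scores $m+O(\eta\lambda)$. By (N2), the largest signed score of an inactive member of $D_\ell$ is $\gamma+O(\eta\lambda)$. By \eqref{eq:sizes}, the decoys of other groups have scores $O(\lambda)$.

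Equations \eqref{eq:normal} read $g=\varphi\gamma+O(\eta\lambda)$ and $w=\frac32fm-50g+O(\eta\lambda)$. With $Z=1+\varphi(50+\frac94f)\in[1,3]$, they give
\begin{align}
Z\gamma&=\lambda+\tfrac32fa_\ell+O(\eta\lambda),\qquad
Zm=(1+50\varphi)a_\ell-\tfrac32\varphi\lambda+O(\eta\lambda),\label{eq:gm}\\
Z(\gamma-m)&=(\varphi_\ell-\varphi)\big(50a_\ell-\tfrac32\lambda\big)-\tfrac32(1-f)a_\ell+O(\eta\lambda).\label{eq:diff}
\end{align}
By \eqref{eq:gm}, $0.9a_\ell\le m\le a_\ell+O(\lambda)$ and $-O(\lambda)\le w\le12a+O(\lambda)$. So the largest inactive score lies in $I_a$, and it is attained in $T_\ell\cup D_\ell$.

Suppose that a decoy is added. Then $w\ge3a$, so the signed scores $\xi_j+w$ are positive throughout $D_\ell$. The noise of the new decoy is therefore within $O(\eta\lambda/b)$ of the largest inactive noise in $D_\ell$, and so is at least $(1-2\eta)\lambda$. Moreover $\gamma\ge m-O(\eta\lambda)$, so \eqref{eq:diff} gives $\varphi\le\varphi_\ell+O(\eta/b)$. As $1/t\le\eta/b$, this bound still holds after the addition, and the induction continues.

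When the first member of $T_\ell$ is added, $f=1$ and $m\ge\gamma-O(\eta\lambda)$. Then \eqref{eq:diff} gives $\varphi\ge\varphi_\ell-O(\eta/b)$. Thus the steps lead to $f=0$ with $\varphi=\varphi_\ell+O(\eta/b)$.

The $i$th decoy added has noise at least the $i$th largest noise in $D_\ell$, less $O(\eta\lambda/b)$. So $t\Xi$ is the sum of the $|J|$ largest noises, up to $O(t\eta\lambda/b)$. Since $|J|=k_\ell+O(t\eta/b)$, conditions (N2) and (N3) give $\Xi=\varphi_\ell\bar\lambda_\ell+O(\eta\lambda/b)$. This proves \eqref{eq:calib}, so the state is masked.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backward}]
In (i) and (ii), the inactive true variables form a set $V\subseteq T_{\ell+1}$. The members of $T_{\ell+1}$ have signed scores $M+\xi_j$, where $M=8a-Ag$. By \eqref{eq:normal},
\begin{equation}\label{eq:mask}
w=-50g+\frac At\sum_{j\in V}(M+\xi_j),\qquad(1+50\varphi)g=\Xi+\frac{\varphi A}{t}\sum_{j\in V}(M+\xi_j).
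\end{equation}

(i) By \eqref{eq:calib}, $\Xi/(1+50\varphi)=g_\ell+O(\eta\lambda/b)$. Since $Ag_\ell=8a$ and $A=O(b)$,
\[
M_0:=8a-\frac{A\,\Xi}{1+50\varphi}=O(\eta\lambda).
\]
The second equation in \eqref{eq:mask} says that $M=M_0-c'\sum_{j\in V}(M+\xi_j)$ for some $c'\ge0$. So $M$ is a convex combination of $M_0$ and the numbers $-\xi_j$, and $M=O(\eta\lambda)$. Hence all members of $T_{\ell+1}$ have scores $O(\eta\lambda)$.

It follows that $g=g_\ell+O(\eta\lambda/b)$ and $w=-\lambda/3+O(\eta\lambda)$. Active decoys thus have scores $2\lambda/3+O(\eta\lambda)$, and inactive members of $D_\ell$ have scores at most $4\lambda/3+O(\eta\lambda)$. For the other decoy groups, $\ip{v_{\ell'}}{h}=O(\eta\lambda)$. The remaining true variables have scores $\theta_j^*+O(\lambda)\in I_a$.

(ii) Now $|V|=t/q$, $\varphi\le\frac1{100}+O(\eta)$ and $\Xi=\varphi\lambda+O(\eta\lambda)$. By \eqref{eq:mask} and \eqref{eq:sizes},
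\[
(1+50\varphi+\varphi A^2/q)\,g=\varphi\lambda+O(\eta\lambda).
\]
So $g=\varphi\lambda/(1+50\varphi)+O(\eta\lambda)$, $M=O(a)$ and $w=-50g+O(\eta\lambda)$. Active decoys have scores $\lambda/(1+50\varphi)+O(\eta\lambda)\in I_\lambda$. Active true variables have scores $\theta_j^*+O(\lambda)\in I_a$.

(iii) The signed score of an active variable is $\theta_j^*+\xi_j$.
\end{proof}

\section{Lemmas on the Ising Model}\label{app:ising}

We first record some facts about $N=\lceil\exp(n\lambda^2/2)\rceil$ independent $\mathcal N(0,1/n)$ variables. Here $N$ is at least a fixed positive power of $p$, so it exceeds any given power of $k$ once $C$ is large.
\begin{itemize}
\item[(G1)] All of them are at most $(1+\eta/2)\lambda$ in absolute value, except with probability $O(N^{-\eta})$.
\item[(G2)] Each exceeds $(1-\eta/2)\lambda$ with probability at least $N^{-1+\eta/2}$. So a block of at least $N/(2k)$ of them contains such a value, except with probability $\exp(-N^{\eta/2}/(2k))$.
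\item[(G3)] The average of the $k_\ell$ largest is a $k_\ell^{-1/2}$-Lipschitz function, and $k_\ell\ge q/200\ge4b^2$. By Gaussian concentration it is within $\eta\lambda/(2b)$ of its median $\bar\lambda_\ell$, except with probability $O(N^{-\eta^2})$.
\end{itemize}
Splitting the variables into $t_\ell$ blocks, (G1) and (G2) show that $|\bar\lambda_\ell-\lambda|\le\eta\lambda$, as used in \eqref{eq:sizes}.

\begin{proof}[Proof of Lemma~\ref{lem:exists}]
The matrix $\Sigma$ is block diagonal, so it suffices to treat one gadget. Write $\sqrt{t_\ell}\,v_\ell=y_\ell+\sqrt{50}\,z_\ell$. Then $\|y_\ell\|_2^2\le\frac94+\frac{36}{49}+A_\ell^2/q\le4$, and the supports of $y_\ell$ and $y_{\ell'}$ are disjoint unless $|\ell-\ell'|\le1$. For a coefficient vector $\alpha$ with true part $\alpha_T$ and decoy part $\alpha_D$, put $\Gamma_\ell=t_\ell^{-1/2}\sum_{j\in D_\ell}\alpha_j$. Then
\begin{equation}\label{eq:gram}
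\Big\|\sum_j\alpha_ju_j\Big\|_2^2=\|\alpha_D\|_2^2+50\|\Gamma\|_2^2+\Big\|\alpha_T+\sum_\ell\Gamma_\ell y_\ell\Big\|_2^2,
\qquad\Big\|\sum_\ell\Gamma_\ell y_\ell\Big\|_2^2\le8\|\Gamma\|_2^2 .
\end{equation}
The left side is therefore at least $\|\alpha_D\|_2^2+\frac12\|\alpha_T\|_2^2$. Since $\|u_j\|_2^2\le2$ for decoys, $\Sigma\succeq I/2$.

Next let $\Sigma'=\sin(\pi\Sigma/2)$, taken entrywise. We claim that $\Sigma'$ is positive definite. Its block on the true variables is the identity. Put $\omega_\ell=1/\|u_j\|_2$ for $j\in D_\ell$, and
\[
P_{\ell\ell'}=\sin\big(\tfrac\pi2\omega_\ell\omega_{\ell'}\ip{v_\ell}{v_{\ell'}}\big),\qquad
W_{j\ell}=\sin\big(\tfrac\pi2\omega_\ell\ip{v_\ell}{e_j}\big)\quad(j\text{ true}).
\]
The Schur complement of the true block is the sum of two matrices. One is diagonal, with entries $1-P_{\ell\ell}>0$. The other is constant on each $D_\ell\times D_{\ell'}$, with value $(P-W^\top W)_{\ell\ell'}$. So it suffices to show that $P-W^\top W\succeq0$.

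Both $P$ and $W^\top W$ are tridiagonal. Multiply row and column $\ell$ by $\sqrt{t_\ell}/\omega_\ell$, and use $x\le\sin(\pi x/2)\le\pi x/2$ on $[0,1]$. The diagonal entries of $P$ become at least $50$, and its other entries at most $2\pi$ in absolute value. The entries of $W^\top W$ become at most $\pi^2$ in absolute value. Since $50>4\pi+3\pi^2$, the claim follows by diagonal dominance.

The signs of a $\mathcal N(0,\Sigma')$ vector have second-moment matrix $\frac2\pi\arcsin\Sigma'=\Sigma$, and take every sign pattern with positive probability. So the off-diagonal part of $\Sigma$ is an interior point of the set of possible means of the statistics $(x_jx_{j'})_{j<j'}$. In a minimal exponential family, every interior point of the set of means is attained by a member of the family \cite[Theorem 3.3]{WJ08}. This member is $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
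Each failure probability below can be made as small as we wish by increasing $C$. We may also assume that $k^6\Lambda\le1$.

\myparagraph{Coupling}
The marginal law of $x$ has density $1+O(\|\theta^*\|_1^2)$ with respect to $\mu$. Its $\chi^2$-divergence from $\mu$ is thus $O(\|\theta^*\|_1^4)$. We may therefore take the $x^{(i)}$ to be i.i.d.\ from $\mu$, at a cost of $O(\sqrt n\,k^4\Lambda^2)=O(k^4\log(p)/\sqrt n)$ in total variation.

Couple each $x_r^{(i)}$ to a uniform sign $\sigma_i$ that is independent of $x^{(i)}$, so that they differ with conditional probability $\frac12|\tanh\ip{\theta^*}{x^{(i)}}|\le k^2\Lambda$. Put $G=-\nabla\Loss(\theta^*)$ and $G^0=\frac1n\sum_i\sigma_ix^{(i)}$. The summands of $G-G^0$ are centered and bounded, with variance $O(k^2\Lambda)$. By the inequalities of Bernstein and Hoeffding, with probability $1-O(1/p)$,
\begin{equation}\label{eq:conc}
\|G-G^0\|_\infty=O(k\Lambda^{3/2}),\qquad\|G^0\|_\infty=O(\Lambda),\qquad\max_{j,j'}|\widehat\Sigma_{jj'}-\Sigma_{jj'}|=O(\Lambda).
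\end{equation}

\myparagraph{Regularity}
Define $U_j=x_j$ if $j$ is not a decoy, and $U_j=\|u_j\|_2\,x_j-\sum_{j'\text{ true}}\ip{v_\ell}{e_{j'}}x_{j'}$ for $j\in D_\ell$. Set $\xi=\frac1n\sum_i\sigma_iU^{(i)}$. Then $\ip{u_j}{\xi}/\|u_j\|_2=G_j^0$, so
\[
\nabla Q(\theta)=\Sigma(\theta-\theta^*)-G^0 .
\]
The entries of $U$ are $O(1)$. The Gaussian vector with the same covariance as $\xi$ consists of independent $\mathcal N(0,1/n)$ entries, plus a common shift $\sqrt{50/t_\ell}\,\zeta_\ell$ on each $D_\ell$, where the $\zeta_\ell$ are further independent $\mathcal N(0,1/n)$ variables.

For this Gaussian vector, (N1) and the bounds $|\zeta_\ell|\le\eta\lambda$ hold with high probability by a union bound over $O(k)$ variables. Each shift is then at most $\eta\lambda/(2b)$. Facts (G1)--(G3) now give (N2), with a large entry in each of $t_\ell$ fixed blocks, and (N3). An idle entry exceeds $1.1\Lambda$ with probability at least $p^{-0.7}$. So (N4) holds too, with a large entry in each of $k+1$ fixed blocks.

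To transfer these events to $\xi$, we use the following case of \cite[Proposition 2.1]{CCK17}. Take $n$ i.i.d.\ centered vectors in $\mathbb R^{p'}$, $p'\ge3$, whose coordinates are bounded by $B$ and have variances in $[1,2]$. Then their average and the Gaussian vector with the same covariance give every axis-parallel rectangle the same probability, up to $O\big((B^2\log^7(p'n)/n)^{1/6}\big)$.

The conditions just verified are an intersection of $O(k)$ events, each a rectangle or the complement of one. For (N3), the rectangles are in the coordinates $k_\ell^{-1/2}\sum_{j\in J}\xi_j$, indexed by the subsets $J\subseteq D_\ell$ of size $k_\ell$. Their summands have variance $1+50k_\ell/t_\ell\le2$. In all cases $p'\le p^k$ and $B=O(\sqrt k)$. The total error is $O\big(k(k^8\log^7(pn)/n)^{1/6}\big)$, which is small. So $\xi$ is regular with high probability.

\myparagraph{Scores}
Fix $|S|\le k$, and let $\theta_Q$ minimize $Q$ on $S$. Since $\Sigma\succeq I/2$ and its entries are at most $1$ in absolute value, both $\|\theta_Q\|_1$ and $\|\nabla Q(\theta_Q)\|_\infty$ are $O(k^3\Lambda)$. Consider the $\ell_1$-ball whose radius $\varrho$ is a large constant times $k^3\Lambda$. On this ball, the entries of $\nabla^2\Loss-\Sigma$ are $O(\Lambda+\varrho^2)=O(\Lambda)$. By \eqref{eq:conc},
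\[
\|\nabla\Loss-\nabla Q\|_\infty\le\delta\quad\text{on the ball, for some }\delta=O(k\Lambda^{3/2}).
\]
If $\theta$ is supported on $S$ and $\|\theta-\theta_Q\|_2=3\sqrt k\,\delta$, then
\[
\ip{\nabla\Loss(\theta)}{\theta-\theta_Q}\ge\tfrac12\|\theta-\theta_Q\|_2^2-\sqrt k\,\delta\|\theta-\theta_Q\|_2>0.
\]
By convexity, $\|\theta^S-\theta_Q\|_1\le3k\delta$, and so $\|\nabla\Loss(\theta^S)-\nabla Q(\theta_Q)\|_\infty\le4k\delta$.

On the ball, the second derivative of $\Loss$ along each coordinate lies in $[1-\varrho^2,1]$. Hence the score of $j$ for $\Loss$ is $1+O(\varrho^2)$ times $|\theta^S_j|$ if $j\in S$, and $1+O(\varrho^2)$ times $|\nabla_j\Loss(\theta^S)|$ otherwise. For $Q$ the corresponding formulas are exact. The scores therefore differ by $O(k\delta+\varrho^3)=O(k^2\Lambda^{3/2})$. For large $C$ this is at most $\eta\lambda_K/\sqrt k$.
\end{proof}

\end{document}
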